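\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks[4]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qedb}{\hfill$\blacksquare$}

\begin{document}

\title{The Price of an Unknown Drift in Online Optimal Regulation of Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much cost must be lost when an integrator chain of order $n$ with an unknown $L$-Lipschitz drift is regulated in a single run. Measurements are noise-free, and $L$ and the control coefficient are known. For the infinite horizon quadratic cost plus the squared peak of the state, the best worst-case ratio to the optimal cost of the true plant is exactly $1$ for $n=1$, of order $L$ for $n=2$, and of order $L^2$ for $n\geq3$. For $n\geq 2$ these orders are attained by finite-dimensional output feedback with an extended state observer, and no model is identified. The lower bounds hold even for randomized controllers that know the drift to be one of two smooth functions. Cancelling the estimated drift is thus order-optimal for $n\geq3$. For $n=2$ it loses a factor of order $L$ to a new controller that alternately follows and reverses the drift. Without the peak term the results for $n\neq2$ are unchanged, while for $n=2$ and a start at rest the ratio is shown to lie between the orders $L$ and $L^{3/2}$.
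\end{abstract}

\section{Introduction}

Online reinforcement learning (RL) aims to minimize the cost of a plant while the plant is still being learned. Its guarantees usually concern something else, namely the ultimate size of the state and of the weight errors under an excitation condition \cite{Kama}. In a regulation problem the cost is paid during the transient, so a policy that is eventually optimal may come too late.

Ran and Xie \cite{RanXie} developed an output-feedback RL scheme for integrator chains with uncertain drift. Their observer supplies two kinds of information. Its fast part estimates the state and an \emph{extended state}, which is the value of the drift at the current state. Its slow part fits a parametric model, which extrapolates the drift to states that have not been visited. Their closed-loop theorem assumes a history stack of full rank and concludes ultimate boundedness. This raises two questions. How close to the optimal cost can any such scheme come when no data are available beforehand? How much of that performance is attainable from the extended state alone?

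The customary use of an extended state is to cancel the drift \cite{Han,FK}, after which a policy for a nominal plant can be applied \cite{RanLiXie}. It is well known that cancellation can waste control effort \cite{Freeman}, but the usual remedies require a model. For Lipschitz uncertainty, the capability of feedback has been studied in terms of stabilization \cite{XieGuo,ZhaoGuo}. For unknown linear plants there are results on competitive ratios \cite{Langbort,Carruth}, on the initial cost of learning \cite{ChenHazan}, and on the exact minimax value of a scalar problem \cite{Ho}. Regret bounds for parametric nonlinear plants \cite{Kakade,Wang} concern repeated episodes. To our knowledge, the competitive ratio of single-run regulation with an unknown nonlinear drift has not been determined.

We consider noise-free plants whose drift has a known Lipschitz constant $L$, and obtain the following results.
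\begin{enumerate}[1)]
\item For second-order plants we construct an output-feedback controller whose quadratic cost plus squared peak is $O(L)$ times the optimum. Exact cancellation has a ratio of order at least $L^2$. The controller either reaches the origin cheaply or traces a curve in the phase plane that is expensive to cross for every controller, including the optimal one.
\item We prove lower bounds of order $L$ for $n=2$ and $L^2$ for $n\geq3$, with or without the peak term. The second is matched by cancellation. Both hold for plants in the parametric form of \cite{RanXie} with smooth regressors. Hence, in the worst case over such regressors, a parametric model does not improve the order of the ratio for the cost with the peak term.
\end{enumerate}
One gap remains. For $n=2$ and the purely quadratic cost from rest, we obtain the order $L$ when the benchmark trajectory is confined to a fixed multiple of the initial radius, and only $O(L^{3/2})$ otherwise.

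Section \ref{Sec2} defines the ratios. Section \ref{Sec3} treats the observer and cancellation, and Section \ref{Sec4} the second-order controller. The lower bounds and the resulting classification are in Section \ref{Sec5}, and open questions are in Section \ref{Sec6}.

\section{Problem Formulation}\label{Sec2}

\subsection{Notations and Definitions}

The Euclidean norm is $|\cdot|$, and $z^{\pm}=\max\{\pm z,0\}$. For $x\in\mathbb{R}^n$ let $x^\circ=(x_1,\ldots,x_{n-1})$. A state is \emph{at rest} if $x_2=\cdots=x_n=0$. Throughout, $L\geq1$ and $\lambda=1/L$. The class $\mathcal{F}_L$ consists of the $L$-Lipschitz functions $f:\mathbb{R}^n\to\mathbb{R}$ with $f(0)=0$. Positive constants $c,C$ depend only on $n$, and $C_L$ may also depend on $L$. Their values may change between lines.

\subsection{Problem Statement}

Let $(A,B)$ describe a chain of $n$ integrators, and consider
\begin{equation}\label{plant}
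\dot x=Ax+B[f(x)+u],\quad y=x_1,\quad x(0)=x_0\neq0,
\end{equation}
with $f\in\mathcal{F}_L$ unknown and $u$ locally square integrable. Define
\begin{equation}\label{cost}
J=\int_0^\infty(|x|^2+u^2)\dd t,\qquad J^\sharp=J+\sup_{t\geq0}|x(t)|^2 .
\end{equation}
Let $V^*$ and $V^\sharp$ be their infima over all inputs, for the given $f$ and $x_0$. If $J<\infty$, then $x$ and $\dot x$ are square integrable, so $x(t)\to0$.

\emph{Definition 1:} For given $L$ and $x_0$, a \emph{controller} assigns an input to each $f\in\mathcal{F}_L$ subject to the following causality condition. If $\tilde f$ agrees with $f$ at all states visited under $f$ up to time $t$, then their inputs agree up to time $t$. A \emph{randomized controller} is a random choice of a controller, and is charged its expected cost.

A controller may thus use the exact history of $x$ and $f(x)$, with unlimited memory and computation. Every causal output-feedback scheme is included.

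\emph{Problem 1 (Price of an Unknown Drift):} Find the order in $L$ of
\begin{equation*}
\rho_n(L)=\inf\sup_{f,x_0}\frac{J}{V^*},\qquad
\rho^\sharp_n(L)=\inf\sup_{f,x_0}\frac{J^\sharp}{V^\sharp},
\end{equation*}
where the infima are over randomized controllers.

\emph{Problem 2 (Observation-Based Design):} For $n\geq2$, attain this order by output feedback with an extended state observer.

\emph{Remark 1 (Weights and Control Coefficient):} Suppose that the input enters as $g(x)u$, with $g$ known and $|g|$ between two positive constants. Suppose also that the running cost is $Q(x)+Ru^2$, with $R>0$ and $Q$ between two positive multiples of $|x|^2$. Taking $g(x)u$ as the new input changes all costs by bounded factors, so the orders in Problem 1 are unaffected. The peak term in (\ref{cost}) plays the role of the compact operating set in \cite{RanXie}.

The following fact is used in both the upper and the lower bounds.

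\emph{Lemma 1:} Let $n\geq2$, let $f$ be $L$-Lipschitz, and put $G(x)=\int_0^{x_n}f(x^\circ,w)\dd w$. Along every absolutely continuous curve with $\dot x_i=x_{i+1}$ for $i<n$, almost everywhere
\begin{equation}\label{work}
|\dot G-f(x)\dot x_n|\leq L|x_n|\,|(x_2,\ldots,x_n)|.
\end{equation}

\emph{Proof:} The function $G$ is locally Lipschitz. Its partial derivative in $x_n$ is the continuous function $f$, and its Lipschitz constant in $x^\circ$ is at most $L|x_n|$. Split a difference quotient into the increments in $x_n$ and in $x^\circ$, and pass to the limit. \qedb

\section{Extended Observation and Drift Cancellation}\label{Sec3}

\subsection{Observer Design}

Let $n\geq2$. We use the linear extended observer of \cite{FK,RanXie}, started at zero:
\begin{equation}\label{eso}
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+l_i\varepsilon^{-i}(y-\hat x_1),\quad i<n,\\
\dot{\hat x}_n&=\hat x_{n+1}+u+l_n\varepsilon^{-n}(y-\hat x_1),\\
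\dot{\hat x}_{n+1}&=l_{n+1}\varepsilon^{-n-1}(y-\hat x_1).
\end{aligned}
\end{equation}
Here $0<\varepsilon<1$, and $z^{n+1}+l_1z^n+\cdots+l_{n+1}$ is a fixed Hurwitz polynomial. Write $\hat x=(\hat x_1,\ldots,\hat x_n)$, and fix $K$ with $A-BK$ Hurwitz.

Set $u=0$ on $[0,\lambda)$, so that observer peaking does not reach the plant. For $t\geq\lambda$ set
\begin{equation}\label{loop}
\begin{aligned}
\dot\xi&=A\xi+B\alpha,\qquad \xi(\lambda)=\hat x(\lambda),\\
u&=\alpha-\hat x_{n+1}-K(\hat x-\xi).
\end{aligned}
\end{equation}
The plant is made to track the reference $\xi$, and the command $\alpha$ remains to be designed. The cost of the reference is
\begin{equation*}
J_{\rm ref}=\int_\lambda^\infty\big(|\xi|^2+(\alpha-f(\xi))^2\big)\dd t+\sup_{t\geq\lambda}|\xi(t)|^2.
\end{equation*}

For \emph{cancellation}, let $\sigma=\xi_n+\sum_{i<n}k_i\xi_i$, where $z^{n-1}+\sum_{i<n}k_iz^{i-1}$ is a fixed Hurwitz polynomial, and take
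\begin{equation}\label{cancel}
\alpha=-L\sigma-\sum_{i<n}k_i\xi_{i+1}.
\end{equation}

\subsection{Performance Analysis}

\emph{Lemma 2:} There is $\varepsilon^*(n,L)>0$ such that, for $\varepsilon<\varepsilon^*$, every $f\in\mathcal{F}_L$ and every locally bounded command:
\begin{enumerate}[(i)]
\item $|x_0|/8\leq|\xi(\lambda)|\leq8|x_0|$, and $|\xi_i(\lambda)-x_i(0)|\leq8\lambda|x_0|$ for $i<n$;
\item $|\hat x_{n+1}(t)-f(\xi(t))|\leq C_L\varepsilon\sup_{[\lambda,t]}(|\xi|+|\alpha|)$ for $t\geq\lambda$;
\item $J^\sharp\leq CJ_{\rm ref}$.
\end{enumerate}

\emph{Proof:} This is the standard high-gain argument. Put $x_{n+1}=f(x)$ and $\eta_i=(x_i-\hat x_i)/\varepsilon^{n+1-i}$. Then $\dot\eta=E\eta/\varepsilon+d$, where $E$ is a fixed Hurwitz matrix and $|d|\leq L|\dot x|$ almost everywhere.

On $[0,\lambda)$ we have $|\dot x|\leq2L|x|$, so $|x(t)|/|x_0|$ lies between $\exp(-2)$ and $\exp(2)<8$. Also $|\eta(0)|\leq C_L\varepsilon^{-n}|x_0|$, and the effect of this initial error decays like $\exp(-ct/\varepsilon)$. Hence $|\eta(\lambda)|\leq C_L\varepsilon|x_0|$, and (i) follows.

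For $t\geq\lambda$, the error $e=x-\xi$ satisfies $|\dot e-(A-BK)e|\leq C|\eta|$. Therefore $|\dot x|\leq|\xi|+|\alpha|+C(|e|+|\eta|)$. For $p\in\{2,\infty\}$, the $p$-norms on any interval $[\lambda,t]$ obey
\begin{align*}
\|e\|_p+\|e\|_\infty&\leq C(|\eta(\lambda)|+\|\eta\|_p),\\
\|\eta\|_p&\leq C|\eta(\lambda)|+C\varepsilon L\|\dot x\|_p .
\end{align*}
For small $\varepsilon$ these give
\begin{equation*}
\|e\|_p+\|e\|_\infty+\|\eta\|_p\leq C_L\varepsilon(|x_0|+\|\xi\|_p+\|\alpha\|_p).
\end{equation*}
Both $|\hat x_{n+1}-f(\xi)|$ and $|u-\alpha+f(\xi)|$ are at most $CL(|e|+|\eta|)$. Thus $p=\infty$ and (i) give (ii). For (iii) take $p=2$, and use $\|\alpha\|_2\leq\|\alpha-f(\xi)\|_2+L\|\xi\|_2$ and $|x_0|^2\leq64J_{\rm ref}$. The interval $[0,\lambda]$ contributes at most $C|x_0|^2$. \qedb

\emph{Theorem 1:} For $n=1$, the controller
\begin{equation}\label{scalar}
u^*=-f(x)-\operatorname{sgn}(x)\sqrt{f(x)^2+x^2}
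\end{equation}
achieves $J=V^*$ and $J^\sharp=V^\sharp$. For $n\geq2$ and $\varepsilon<\varepsilon^*$, the output feedback (\ref{eso})--(\ref{cancel}) achieves $J^\sharp\leq CL^2V^*$ for all $f\in\mathcal{F}_L$ and $x_0$.

\emph{Proof:} Formula (\ref{scalar}) is the classical solution of the scalar Hamilton--Jacobi--Bellman equation, and it uses only the current value of $f$. The function $V(x)=-2\int_0^xu^*(w)\dd w$ satisfies $x^2+u^2+\dot V=(u-u^*)^2$. Under $u^*$, $|x|$ decreases exponentially. So $u^*$ minimizes both $J$ and the peak.

Let $n\geq2$. Under (\ref{cancel}), $\dot\sigma=-L\sigma$, and $\xi^\circ$ is the state of a fixed stable system driven by $\sigma$. From an initial value $\zeta$ of $\xi$, this gives $\int|\xi|^2\dd t\leq C(|\zeta^\circ|^2+\zeta_n^2/L)$ and $\sup|\xi|\leq C|\zeta|$. Since $|\alpha-f(\xi)|\leq CL|\xi|$, the reference cost is at most
\begin{equation}\label{terminal}
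C(L^2|\zeta^\circ|^2+L\zeta_n^2).
\end{equation}
By Lemma 2, $J^\sharp\leq C(L^2|x_0^\circ|^2+L|x_0|^2)$.

On any trajectory of finite cost, integrating the derivative of $x_i^2$ to infinity gives
\begin{equation}\label{floor}
\sup_t x_i^2\leq J\quad(i<n),\qquad \sup_t x_n^2\leq3LJ .
\end{equation}
Hence $|x_0^\circ|^2+|x_0|^2/L\leq CV^*$, and the claim follows. \qedb

\emph{Remark 2 (Cancellation Costs $L^2$ When $n=2$):} Consider any controller that cancels the drift exactly, so that its trajectory does not depend on $f$. Take $x_0=(1,0)$ and $f=-\beta_1x_1-\beta_2x_2$, with $(\beta_1,\beta_2)$ equal to $(L/3,2L/3)$ or $(2L/3,L/3)$. The input $u=0$ gives $|x_1|\leq1$, $|x_2|\leq2$ and
$J=(\beta_1+1)/(2\beta_2)+\beta_2/(2\beta_1)$, so $V^\sharp\leq C$ for both plants. The two inputs of the cancelling controller differ by $L(x_1-x_2)/3$. If its costs are finite, then $\int(x_1-x_2)^2\dd t=1+\int|x|^2\dd t$. The two costs therefore add up to at least $L^2/18$.

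\section{Competitive Control of Second-Order Plants}\label{Sec4}

Let $n=2$ and $L\geq4$; Theorem 1 covers smaller $L$. By Lemma 1, the integral of $f\dot x_2$ along a bounded forward passage is only $O(L)$. Following the drift, or exactly reversing it, is therefore cheap as long as the speed stays in a bounded band. Reversal is also the least-action way to climb a scalar potential \cite{FW}. The difficulty is to stay in the band without switching too often between the two motions.

\subsection{Control Design}

Assume $\xi_1(\lambda)\leq0$; otherwise reverse the signs of all signals. The command is generated in \emph{runs} with scales $r=r_0,2r_0,4r_0,\ldots$, where $r_0=64|\xi(\lambda)|$. Within a run write
\begin{gather*}
s=\xi_1/r,\quad v=\xi_2/r,\quad a=\alpha/r,\\
F(s,v)=f(rs,rv)/r,\quad \hat F=\hat x_3/r .
\end{gather*}
Then $\dot s=v$, $\dot v=a$ and $F\in\mathcal{F}_L$. The increase of $s$ over a time interval is called its \emph{advance}, denoted $\Delta s$.

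A run starts by bringing $v$ to $1$ at constant acceleration in time $\lambda$, and holding $v=1$ for time $3\lambda$. Afterwards $v$ stays in the band $[\lambda,1]$, whose two ends are the \emph{boundaries}. Put
\begin{equation*}
m(v)=6\sqrt{Lv},
\end{equation*}
which is at least $6$ in the band. The situation is \emph{calm} if $|\hat F|\leq m(v)$, and \emph{rough} otherwise. There are three moves.
\begin{itemize}
\item A \emph{cruise} uses $a=0$ until the advance is $\lambda$.
\item A \emph{slide} uses $a=\hat F/4$ (with the drift) or $a=-\hat F/4$ (against it). It stops when the situation is calm or a boundary is reached.
\item A \emph{retreat} moves $v$ toward a specified boundary with $|a|=|\hat F|+m(v)$. It stops at that boundary, or is \emph{completed} earlier when
\begin{equation}\label{retreat}
\int(\hat Fa)^-\dd t=6+2L\Delta s .
\end{equation}
Both sides of (\ref{retreat}) are measured from the start of the retreat.
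\end{itemize}
Decisions are taken only between moves. At a boundary the controller proceeds as follows.
\begin{enumerate}[1)]
\item If calm, it cruises and decides again.
\item If rough and $\hat F$ points out of the band, it starts a \emph{reversal}. It slides against the drift when rough and cruises when calm, until a slide reaches either boundary.
\item If rough and $\hat F$ points into the band, it starts a \emph{survey}, with this boundary as home. When rough, it slides with the drift. When calm, it cruises and then retreats toward home. The survey \emph{returns} if a retreat reaches home, and it \emph{crosses} if a slide reaches the other boundary.
\end{enumerate}
A crossing survey ends the run, and the next run starts with twice the scale. As soon as $s\geq-2\lambda$, at any moment of any run, the controller switches permanently to (\ref{cancel}).

\emph{Remark 3 (Direction of the Slides):} When (\ref{retreat}) is first met, its left side is growing at least as fast as its right side. So $\hat Fa<0$ at that moment, and $\hat F$ points away from home. All slides of a survey therefore move away from home.

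\subsection{Performance Analysis}

We first describe curves that are expensive to cross. Let $F$ be any $L$-Lipschitz function, and for $0\leq v\leq1$ define
\begin{equation*}
H(s,v)=Ls+\int_0^vF^+(s,w)\dd w .
\end{equation*}
It is nondecreasing in both arguments and $2L$-Lipschitz in $s$. By Lemma 1 applied to $F^+$, along curves with $\dot s=v\in[0,1]$,
\begin{equation}\label{H}
F^+\dot v\leq\dot H\leq F^+\dot v+2Lv .
\end{equation}

A \emph{riser} is an arc $s=S(v)$ over a subinterval of $[\lambda,1]$ on which, for some continuous function $\bar F$,
\begin{equation*}
S'(v)=\frac{4v}{\bar F(v)},\quad \bar F(v)\geq m(v),\quad |\bar F(v)-F(S(v),v)|\leq1 .
\end{equation*}
A \emph{staircase} is a sequence of risers, the $i$th running from $(s_i,v_i)$ up to $(s_i',v_i')$ for $i=1,\ldots,N$, such that $v_1=\lambda$, $v_N'=1$, and for $i>1$
\begin{equation}\label{stair}
s_i\geq s_{i-1}'+\lambda,\qquad H(s_i,v_i)\leq H(s_{i-1}',v_{i-1}')-3 .
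\end{equation}

\emph{Lemma 3:} Suppose that $F$ has a staircase. Every solution of $\dot s=w$, $\dot w=F(s,w)+u$ that goes from $s\leq s_1-\lambda$ to $s\geq s_N'+\lambda$ satisfies $\sup w\geq1$ or $\int u^2\dd t\geq1$. The solution need not be monotone in $s$.

\emph{Proof:} Suppose that $w<1$ throughout and $\int u^2\dd t<1$. Since $F^+(F+u)\geq-u^2/4$, inequality (\ref{H}) shows that $H$ falls by less than $1/4$ on any time interval where $w\geq0$.

Let $t_0$ be the initial time. We construct times $t_1,\ldots,t_N$ with
\begin{equation}\label{induct}
s_i'\leq s(t_i)\leq s_i'+\lambda,\qquad w(t_i)\geq v_i' .
\end{equation}
For $i=N$ this contradicts $w<1$.

Let $S$ describe the $i$th riser, and extend it by $S(w)=s_i'$ for $w\geq v_i'$. If $i>1$, put $S(w)=s_i$ for $w\leq v_i$. If $i=1$, put
\begin{equation*}
\bar F(w)=\bar F(\lambda),\quad S(w)=s_1-\frac{2(\lambda^2-(w^+)^2)}{\bar F(\lambda)}\quad(w\leq\lambda).
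\end{equation*}
In that case $S\geq s_1-\lambda$, and $S$ is $C^1$ below $v_1'$ with $S'=4w^+/\bar F$.

The lag $\Lambda=s-S(w)$ is nonpositive at $t_{i-1}$ and at least $\lambda$ at the final time. Let $t^+$ be the first time after $t_{i-1}$ with $\Lambda=\lambda$. Let $t^-$ be the last time in $[t_{i-1},t^+]$ with $\Lambda=0$.

If $i>1$, we claim that $w>v_i$ on $[t_{i-1},t^+]$. This holds at $t_{i-1}$, because (\ref{stair}) and the monotonicity of $H$ give $v_i<v_{i-1}'$. At a first time with $w=v_i$ we would have $s\leq s_i+\lambda$, and hence
\begin{equation*}
H\leq H(s_i,v_i)+2\leq H(s_{i-1}',v_{i-1}')-1 .
\end{equation*}
But $H\geq H(s_{i-1}',v_{i-1}')$ at $t_{i-1}$, and $w>0$ in between. Then $H$ would have fallen by at least $1$, which is impossible.

Now suppose that $w<v_i'$ throughout $[t^-,t^+]$. Where $w\leq0$, which requires $i=1$, we have $\dot\Lambda=w\leq0$. Where $w>0$, the state is within $2\lambda$ of the riser point with speed $\max\{w,\lambda\}$. Thus $F\geq\bar F-3\geq\bar F/2$, and also $\bar F^2\geq36Lw$. It follows that
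\begin{equation*}
\dot\Lambda=w-\frac{4w}{\bar F}(F+u)\leq-w-\frac{4wu}{\bar F}\leq\frac{4wu^2}{\bar F^2}\leq\frac{u^2}{9L}.
\end{equation*}
Integration gives $\lambda\leq\lambda/9$, a contradiction. So $w\geq v_i'$ at some $t_i\in[t^-,t^+]$. There $s=s_i'+\Lambda$ with $0\leq\Lambda\leq\lambda$, which is (\ref{induct}). \qedb

\emph{Theorem 2:} Let $n=2$ and $L\geq4$. There is $\varepsilon^\dag(L)>0$ such that, for $\varepsilon<\varepsilon^\dag$, the output feedback (\ref{eso}), (\ref{loop}) with the above command makes finitely many switches and achieves
\begin{equation*}
J^\sharp\leq CL\,V^\sharp\qquad\text{for all } f\in\mathcal{F}_L \text{ and } x_0 .
\end{equation*}
The constant $C$ is absolute.

\emph{Proof:} \emph{Step 1: Each run is well defined.} In every run $-1\leq s\leq0$ and $|v|\leq1$. As long as
\begin{equation}\label{err}
|\hat F-F|\leq1
\end{equation}
has held in all runs so far, we have $|\xi|+|\alpha|\leq CLr$. Lemma 2(ii) then gives $|\hat F-F|\leq C_L\varepsilon<1/2$. The error is continuous within a run and is halved when the scale doubles. So (\ref{err}) always holds.

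Within a move the closed loop is a Lipschitz differential equation. After the start-up, $v\geq\lambda$ and the total advance is at most $1$. This part of the run therefore lasts at most time $L$ and contains at most $L+1$ cruises.

Every retreat follows a cruise. Every slide either follows a cruise or a retreat, or starts at a boundary. In the last case it is followed by a cruise, ends the run, or traverses the whole band, which takes time at least $c/L$. Hence a run has finitely many moves.

\emph{Step 2: A run contributes at most $CLr^2$ to $J_{\rm ref}$.} We work in the scaled variables. The start-up lasts at most $4\lambda$ with $|a|+|F|\leq CL$, so it costs $O(L)$. For the rest of the run the state cost is at most $2L$, and
\begin{equation*}
\int m(v)^2\dd t=36L\Delta s\leq36L .
\end{equation*}
On a cruise, $a=0$ and $|F|\leq m+2$. On a slide, $F$ has the sign of $\hat F$, and $|F|$ and $|a|$ are comparable. On a retreat, $|F|\leq|a|\leq|F|+2m$. In all three cases
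\begin{equation*}
(a-F)^2\leq C(m^2+|Fa|).
\end{equation*}
It remains to bound $P=\int(Fa)^+\dd t$ and $D=\int(Fa)^-\dd t$.

Let $G(s,v)=\int_0^vF(s,w)\dd w$, so that $|G|\leq2L$. By Lemma 1, on any part of the run after the start-up,
\begin{equation}\label{PD}
|P-D-\Delta G|\leq L\Delta s .
\end{equation}
Reversals and cruises contribute nothing to $P$. In a survey, only the retreats contribute to $D$. During a retreat $v$ is monotone, so $\int|a|\dd t\leq1$. By (\ref{retreat}) and (\ref{err}), a retreat contributes at most $7+2L\Delta s$ to $D$, and a completed one contributes at least $5+2L\Delta s$. Each retreat follows a cruise of advance $\lambda$, so $D\leq7L\Delta s$ over a survey.

A returning survey starts and ends at the same speed. Hence $|\Delta G|\leq L\Delta s$, and (\ref{PD}) gives $P\leq9L\Delta s$. At most one survey in a run fails to return, and for that one (\ref{PD}) gives $P\leq CL$. Thus $P\leq CL$ for the whole run. Applying (\ref{PD}) to the whole run now gives $D\leq CL$.

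\emph{Step 3: A crossing survey at scale $r$ implies $V^\sharp\geq r^2$.} Suppose first that home is $v=\lambda$. By Remark 3 and (\ref{err}), the slides of the survey are risers, with $\bar F=\hat F$. Between two consecutive slides there are one or more pairs, each consisting of a cruise and a completed retreat.

By (\ref{H}), a cruise raises $H$ by at most $2$. A completed retreat has $a<0$, so it changes $H$ by at most
\begin{equation*}
-(5+2L\Delta s)+2L\Delta s=-5 .
\end{equation*}
Hence (\ref{stair}) holds, and the slides form a staircase.

If home is $v=1$, reverse time and replace $s$ by $-s$, $F(s,v)$ by $-F(-s,v)$, and $u$ by $-u$. This preserves the form of the dynamics, the speeds and the input energy. It turns the slides into risers in the opposite order. It turns each completed retreat into a descent with $\int F^+|a|\dd t\geq5+2L\Delta s$. We again obtain a staircase.

Take any trajectory of (\ref{plant}) from $x_0$ with finite cost, and divide it by $r$. By Lemma 2(i), $|\xi_1(\lambda)-x_1(0)|\leq\lambda r_0$. The first start-up moves the reference forward by at least $2\lambda r_0$, and the reference never moves back afterwards. At any later scale $r$, the start-up adds an advance of at least $3\lambda$. So this trajectory starts at least $\lambda$ before the survey begins.

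The survey ends at $s<-2\lambda$, whereas the trajectory tends to zero. It therefore passes at least $\lambda$ beyond the end of the survey. Lemma 3, applied in reversed time in the second case, shows that its cost $J^\sharp$ is at least $r^2$.

\emph{Step 4: Summation.} By Theorem 1, $V^\sharp<\infty$, so there are finitely many runs. The last scale $r$ either equals $r_0\leq512|x_0|$ or satisfies $(r/2)^2\leq V^\sharp$. In both cases $r^2\leq CV^\sharp$. Since the scales double, the runs together cost at most $CLr^2$.

At the final switch, $|\xi_1|\leq2r/L$ and $|\xi_2|\leq r$. By (\ref{terminal}), the remaining reference cost is also at most $CLr^2$. Lemma 2(iii) gives the result. \qedb

\emph{Corollary 1:} Let $x_0$ be at rest. The controller of Theorem 2 satisfies
\begin{equation*}
J\leq CL^{3/2}V^*\qquad\text{and}\qquad J\leq CM^2L\,V_M ,
\end{equation*}
where $M\geq1$ is arbitrary and $V_M$ is the infimum of $J$ over trajectories with $\sup_t|x(t)|\leq M|x_0|$.

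\emph{Proof:} By (\ref{floor}), $V_M\geq|x_0|^2$, so $V^\sharp\leq(1+M^2)V_M$. This gives the second bound.

On a trajectory of finite cost from rest, the function $G$ of Lemma 1 vanishes at both ends. Since $u^2=\dot x_2^2+f^2-2f\dot x_2$, inequality (\ref{work}) gives
\begin{equation*}
\int\dot x_2^2\dd t\leq\int(u^2+2Lx_2^2)\dd t\leq2LJ .
\end{equation*}
Hence $\sup x_2^2\leq2\|x_2\|_2\|\dot x_2\|_2\leq2\sqrt{2L}\,J$. Together with (\ref{floor}) this yields $V^\sharp\leq5\sqrt L\,V^*$, and the first bound follows. \qedb

\section{Worst-Case Plants}\label{Sec5}

We now construct two plants that cannot be told apart until it is too late. Hiding a blocked route in this way is an idea from online path planning \cite{PY}. Here the routes are not given by a graph, and the cost of changing route has to be derived from the dynamics.

\emph{Theorem 3:} For every $n\geq2$ and all sufficiently large $L$, there are an initial state at rest and two $C^\infty$ drifts $f_1,f_2\in\mathcal{F}_L$ such that $V^\sharp\leq C$ for both, while the costs $J_1,J_2$ of every controller on the two plants satisfy
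\begin{equation*}
J_1+J_2\geq c\,L^{\min\{n-1,\,2\}} .
\end{equation*}

We prove the two cases separately and assume throughout that $J_1,J_2<\infty$. The constant $\theta>0$ is chosen, independently of $L$, so that the drifts belong to $\mathcal{F}_L$.

\subsection{Second-Order Plants}

\emph{Proof for $n=2$:} Write $x=(s,v)$ and take $x_0=(-75,0)$. Fix a smooth motion from $x_0$ to the origin in finite time, with $0\leq v\leq3$, and with $v=3$ while $-12\leq s\leq-1$. Let $\Gamma$ be its orbit. Choose smooth $[0,1]$-valued functions with bounded gradients as follows:
\begin{itemize}
\item $\varphi=1$ on $\mathbb{R}\times[4,5]$ and on $[-11,-2]\times(-\infty,1]$, and $\varphi=0$ on $\Gamma$ and for $v\geq6$;
\item $\psi=1$ on $[-10,-2]\times[-1,7]$, and $\psi=0$ outside $(-11,-1)\times(-2,8)$;
\item $\chi$ depends only on $s+v$, with $\chi=0$ for $s+v\leq-5$ and $\chi=1$ for $s+v\geq-4$.
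\end{itemize}
Put
\begin{equation*}
f_1=\theta L\varphi,\qquad f_2=\theta L[(1-\chi)\varphi-\chi\psi].
\end{equation*}

For $f_1$, following $\Gamma$ has a cost independent of $L$. For $f_2$, apply $u=1$ until $v=8$. Since $f_2\geq0$ for $s\leq-11$, this takes time at most $8$ and distance at most $64$. Coast at $v=8$ to $s=-1$, and then brake uniformly to the origin. The drift $f_2$ vanishes during the coasting and the braking. Thus $V^\sharp\leq C$ for both plants.

Suppose that the drift is constant and equal to $\pm\theta L$ during a time interval of length $T$. Suppose also that $v$ has net displacement $\delta$ against the drift. By the Cauchy--Schwarz inequality,
\begin{equation*}
\int u^2\dd t\geq\big((\delta+\theta LT)^+\big)^2/T .
\end{equation*}
For large $L$ this is at least $cL$ whenever
\begin{equation}\label{wall}
\delta\geq1,\qquad\text{or}\qquad T\geq1/7\ \text{ and }\ \delta\geq-7 .
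\end{equation}

Let $\tau$ be the first time at which $s=-10$ or $v=5$. The drifts agree on $\{s\leq-10,\ v\leq5\}$, so the trajectory up to $\tau$ is the same for both plants. If $v(\tau)=5$, then under $f_1$ the speed must later pass from $5$ to $4$ within $[4,5]$. By (\ref{wall}), $J_1\geq cL$.

Otherwise $s(\tau)=-10$ and $0\leq v(\tau)<5$. Under $f_2$, let $t_1\geq\tau$ be the first time at which one of the following four events occurs. On $[\tau,t_1]$ the state lies in $[-10,-2]\times[-4,7]$.
\begin{enumerate}[1)]
\item $v=7$. Since the last time with $v=6$, the drift has been $-\theta L$, and $\delta=1$.
\item $v=-4$. Since the last time with $v=-3$, the drift has been $\theta L$, and $\delta=1$.
\item $s=-2$, in which case $v(t_1)\geq0$. Since the last time with $v=-1$ or $s=-3$, the drift has been $-\theta L$. In the first alternative $\delta\geq1$. In the second, $T\geq1/7$ and $\delta\geq-7$.
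\item $s=-10$ and $v\leq0$. Since the last time with $v=1$ or $|s+10|=1$, the drift has been $\theta L$. If $v=1$ at that time, then $\delta\geq1$. If $s=-11$, then $v\geq0$ at that time, so $T\geq1$ and $\delta\geq0$. If $s=-9$, then that time is after $\tau$, so $T\geq1/4$ and $\delta\geq-4$.
\end{enumerate}
In every case (\ref{wall}) holds, and $J_2\geq cL$. \qedb

\subsection{Plants of Higher Order}

\emph{Proof for $n\geq3$:} Take $x_0=(-10,0,\ldots,0)$, $\nu_1=2$ and $\nu_2=6$. For $j=1,2$, fix a smooth nondecreasing output $y_j$ that moves from rest at $-10$ to rest at $0$ in finite time, with $\dot y_j=\nu_j$ while $-9\leq y_j\leq-1$. Let $\Gamma_j\subset\mathbb{R}^n$ be its orbit.

Choose a smooth $\varphi\geq0$ that vanishes exactly on $\Gamma_1\cup\Gamma_2$ and equals $|x|$ outside a ball. Choose smooth, compactly supported functions $\psi_j\geq0$ that vanish on $\Gamma_j\cup\{x_1\leq-4\}$ and are positive on $\Gamma_{3-j}\cap\{-3\leq x_1\leq-1\}$. Put
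\begin{equation*}
f_j=\theta L(\varphi+\psi_j).
\end{equation*}
Following $\Gamma_j$ under $f_j$ shows that $V^\sharp\leq C$.

Let $Z_j$ be the compact zero set of $f_j$. Its projection on the $(x_1,x_2)$-plane lies in
\begin{multline}\label{Z}
\{x_1\leq-9\}\cup\{x_1\geq-1\}\cup\{x_2=\nu_j\}\\
\cup\{x_2=\nu_{3-j},\ x_1\leq-3\}.
\end{multline}
The two closed loops coincide until the first time $\tau$ with $x_1=-4$. Choose $j$ with $|x_2(\tau)-\nu_j|\geq2$. Under $f_j$, let $t_1$ be the first later time with $x_1\in\{-8,-2\}$ or $|x_2-\nu_j|=1$.

At $t_1$, the point $(x_1,x_2)$ is at distance at least $1$ from the set (\ref{Z}). This is immediate for its first three parts. For the fourth, note that either $x_1=-2$, or $|x_2-\nu_{3-j}|\geq3$, or $x_1=-8$ and $x_2\leq0$.

Let $I$ be the maximal interval containing $t_1$ on which $\operatorname{dist}(x,Z_j)>1/2$. Since $x_0$ and $0$ belong to $Z_j$, this interval is bounded. The states at its ends lie in a compact set independent of $L$. The point $(x_1,x_2)$ moves at least $1/2$ during $I$, with velocity $(x_2,x_3)$. Hence $\int_I|x|\dd t\geq1/2$.

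On $I$ we have $f_j\geq cL(1+|x|)$. Using $u^2\geq f_j^2-2f_j\dot x_n$ and Lemma 1,
\begin{align*}
\int_Iu^2\dd t&\geq\int_I(f_j^2-2L|x|^2)\dd t-CL\\
&\geq(c^2L^2-2L)\int_I(1+|x|)^2\dd t-CL .
\end{align*}
For large $L$ the right side is at least a constant multiple of $L^2$. \qedb

\subsection{The Optimal Ratios}

\emph{Theorem 4:} Uniformly in $L\geq1$, with constants depending only on $n$,
\begin{equation*}
\rho_n^\sharp(L)=\begin{cases}1,&n=1,\\ \Theta(L),&n=2,\\ \Theta(L^2),&n\geq3.\end{cases}
\end{equation*}
Moreover, $\rho_1(L)=1$, $\rho_2(L)\geq cL$, and $\rho_n(L)=\Theta(L^2)$ for $n\geq3$. For $n\geq2$, the upper bounds are attained by deterministic finite-dimensional output feedback.

\emph{Proof:} Theorems 1 and 2 give the upper bounds. Theorem 3 holds for every realization of a randomized controller. Its expected cost on one of the two plants is therefore at least half the stated bound. Since $J^\sharp\geq J$ and $V^*\leq V^\sharp$, this bounds both ratios from below for large $L$. For the remaining $L$, both ratios are at least $1$. \qedb

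\emph{Remark 4 (What a Parametric Model Can Add):} The plants of Theorem 3 have the form $f=W^{\rm T}\Phi$ used in \cite{RanXie}, with the known smooth regressor $\Phi=[f_1~f_2]^{\rm T}$ and only two possible values of $W$. The lower bounds thus apply to concurrent learning with any recording rule and any probing signal. They do not conflict with \cite{RanXie}, where the rank condition is a hypothesis. They show that meeting this hypothesis online can cost, in order of magnitude, as much as having no model. The construction uses regressors that agree on an open set, so it does not cover real-analytic ones.

\emph{Remark 5 (Confined Benchmark):} For $n=2$, the benchmark trajectories in the proof of Theorem 3 satisfy $|x|\leq2|x_0|$. By Corollary 1, the optimal ratio $J/V_M$ for the purely quadratic cost from rest is therefore $\Theta(L)$ for every fixed $M\geq2$.

\section{Conclusion}\label{Sec6}

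For noise-free integrator chains with an unknown $L$-Lipschitz drift, the unavoidable loss in quadratic cost plus squared peak is a factor of order $L^{\min\{n-1,2\}}$. The extended state alone suffices to attain this order. It gives the exact optimum for $n=1$ and may simply be cancelled for $n\geq3$. For $n=2$, following and reversing the drift gains a factor of order $L$ over cancellation.

It remains open whether the peak term can be removed for $n=2$ without changing the order. The effects of measurement noise and of an unknown control coefficient are also not treated here.

\end{document}
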